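# Latent Positions for Exponential Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network models explain dependence between edges either by direct interaction, as in exponential random graphs, or by hidden variables, as in block models, dot product graphs and multiple random eigen graphs. We determine when the first explanation can be replaced by the second, and in what dimension, against all statistical tests. We treat stable dense exponential random graphs, which include almost every model with nonnegative interactions. If the effective two-star coefficient is nonnegative, the model is mutually contiguous with an explicit latent position graph. If it is negative, the model is asymptotically singular to every mixture of latent position graphs. In the first case, a nonzero triangle coefficient forces the dimension to be very large. On $n$ vertices, a mixture of block models needs of order $n^2$ blocks, and a multiple random eigen graphs model needs $\binom n2-O(n)$ components. Both bounds are sharp.

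## 1 Introduction

Edges of social and biological networks are dependent: two vertices with many common neighbors are more likely to be joined. Exponential random graph models (ERGMs) put this dependence directly into the likelihood [2]. Embedding methods assume instead that edges are independent given latent variables.

Wang, Arroyo, Vogelstein and Priebe [1] based their joint embedding on a model of the second kind, the multiple random eigen graphs model (MREG). They proved that with $\binom{n+1}2$ components it contains every distribution on graphs, while the embedding itself is run with few components. This raises two questions. Are the standard dependent-edge models latent position models in disguise? If so, how many dimensions are needed?

There are several lines of related work. First, many ERGMs are close to Erdős–Rényi graphs in local statistics and in cut distance [4], [5], and the Hamming–Wasserstein distance between the two has been quantified [7], [8]. Second, Eldan and Gross [6] showed that every dense ERGM can be coupled with a mixture of block models having $C_\delta$ blocks, so that on average at most $\delta n^2$ edges differ. These approximations do not control statistical tests. The two-star model is already far from Erdős–Rényi in total variation [9], and Ding and Fang [10] proposed two-stars and triangles as the second-order correction.

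Third, geometric graphs on a sphere become Erdős–Rényi beyond dimension $n^3$, and the signed triangle count governs the transition [11], [12]. Finally, below that threshold, Wishart matrices have been approximated in total variation [13], and random intersection graphs with many more than $n^{5/2}$ features are close to graphs with planted triangles [14].

In this paper, we answer both questions in the testing sense. The sign of one explicit coefficient decides whether a stable ERGM is contiguous with a latent position graph. When triangles interact, the bounded number of blocks in [6] must be replaced by order $n^2$, and the universal dimension in [1] can be lowered by only $O(n)$.

Section 2 reviews the models. Section 3 constructs the latent positions and gives a general criterion for contiguity. Section 4 states the main results, and Section 5 gives examples. All proofs are in the appendix.

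## 2 Setting

Graphs are simple, with vertex set $[n]$, and loops produced by a model are deleted. Let $N=\binom n2$. We identify symmetric matrices having zero diagonal with vectors in $\mathbb R^N$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $C,c>0$ do not depend on $n$.

Two sequences of laws are *contiguous* if the same sequences of events have vanishing probability under both. They are *singular* if their total variation distance tends to $1$, and they *overlap* if its upper limit is below $1$. Contiguous sequences overlap, and they remain contiguous when any fixed number of independent graphs is observed.

**Definition.** Latent Position Graph (LPG). The vertices receive i.i.d. positions $x_i$ in a probability space. Given these, edges are independent with probabilities $W(x_i,x_j)$. The *rank* of the model is the rank of the integral operator $W$. In a *mixture* of LPGs, the position law and $W$ are first chosen at random. All of these objects may depend on $n$.

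Block models with $D$ blocks, and ordinary or generalized random dot product graphs in $\mathbb R^D$, have rank at most $D$.

**Definition.** Multiple Random Eigen Graphs (MREG) [1]. Fix unit vectors $h_1,\dots,h_d\in\mathbb R^n$. Draw $\lambda\in\mathbb R^d$ from any distribution under which $P=\sum_k\lambda[k]h_kh_k^T$ has entries in $[0,1]$. Given $\lambda$, edges are independent with probabilities $P_{ij}$.

**Definition.** Exponential Random Graph Model (ERGM). Fix simple graphs $H_l$ and real numbers $\beta_l$, and let $t(H,\cdot)$ denote homomorphism density. The model is
$$\mu_n(A)\propto\exp\Big\{\frac{n^2}2\sum_l\beta_l\,t(H_l,A)\Big\}.$$
For a symmetric function $W:[0,1]^2\to[0,1]$, put
$$\Psi(W)=\sum_l\beta_l\,t(H_l,W)-\int\big[W\log W+(1-W)\log(1-W)\big].$$
The model is *stable* at $p\in(0,1)$ if $\Psi(W)\le\Psi(p)-c\int(W-p)^2$ for all $W$.

Two large classes are stable. Suppose first that $\beta_l\ge0$ whenever the number of edges $e(H_l)$ is at least $2$. Hölder's inequality gives $t(H,W)\le\int W^{e(H)}$. Hence the model is stable if the scalar function $u\mapsto\Psi(u)$ has a unique maximizer and $\Psi''<0$ there. Since $\Psi''$ has finitely many zeros, this excludes only finitely many values of the edge coefficient, however strong the interactions are.

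Second, coefficients of either sign are allowed if $\sum_l|\beta_l|e(H_l)(e(H_l)-1)<4$, because $\Psi$ is then strongly concave.

## 3 Latent Position Representation

### 3.1 The Representation

Let $\mu_n$ be stable at $p$. Put $\sigma^2=p(1-p)$ and $\bar A_{ij}=A_{ij}-p$ for $i\ne j$. For a graph $F$ without isolated vertices, let $\operatorname{sub}(F,H)$ count the subgraphs of $H$ isomorphic to $F$, and set
$$c_F=\sum_l\beta_l\operatorname{sub}(F,H_l)\,p^{e(H_l)-e(F)}.$$
Write $\wedge$ for the two-star and $\triangle$ for the triangle. The *invariants* of the model are $p$ and
$$w=\frac{\sigma^4c_\wedge}{1-\sigma^2c_\wedge},\qquad \tau=3\sigma^6c_\triangle. \tag{1}$$
Stability makes the denominator positive.

Our representation is an instance of Hoff's additive and multiplicative effects model [3]. Let $\Phi$ be the standard normal distribution function.

**Definition.** Additive and Multiplicative Effects graph (AME). Given $p$, $w\ge0$ and $\tau$, put
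$$\varsigma=\operatorname{sign}\tau,\qquad \ell=\frac{\Phi'(\Phi^{-1}(p))}{\sqrt{1+\varsigma^2}},\qquad \gamma=\frac{\sqrt w}{\ell},\qquad D=\Big\lceil\frac{\ell^6n^2}{\tau^2}\Big\rceil .$$
If $\tau=0$, take $\varsigma=0$ and $D=n^2$. Draw independently $x_i$ uniform on the unit sphere of $\mathbb R^D$ and $z_i\sim\mathcal N(0,1)$. Then $\operatorname{AME}_n(p,w,\tau)$ is the LPG with edge probabilities
$$P_{ij}=\Phi\Big(\sqrt{1+\varsigma^2}\,\Phi^{-1}(p)+\varsigma\sqrt D\,x_i^Tx_j+\gamma\,\frac{z_i+z_j}{\sqrt n}\Big). \tag{2}$$

### 3.2 Regular Edge Fields

The likelihood of (2) is an integral over order $n^3$ variables. We avoid it by comparing the predictions that two models make for an unseen edge.

An event is *rare* if its probability is $O(n^{-q})$ for every $q$. For random $S\ge0$, write $S\preceq1$ if there is a constant $C$ such that $(S-C)_+\to0$ in every $L^q$, $q<\infty$.

Our arrays are indexed by tuples of distinct vertices and are equivariant under relabeling. For such an array, write $Z=\mathcal O(c_n)$ if
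$$\operatorname{avg}|Z/c_n|^k\preceq1\quad\text{for every }k,$$
where the average is over all tuples. Each entry is then $O(c_n)$ in every $L^q$. By the inequalities of Hölder and Jensen, this notation respects sums, products, averages over an index, and conditional expectations given an invariant $\sigma$-field. Rare events can be ignored for arrays with polynomially bounded moments.

**Definition.** Regular Edge Field. Fix a probability space $(\mathcal Y,\pi)$, a function $\alpha:\mathcal Y\to\{0,1\}$ with $p=\pi(\alpha)\in(0,1)$, and functions $\phi,\chi$ with mean $0$, variance $1$ and all moments finite. For each $n$, let $(Y_{ij})_{i<j}$ take values in $\mathcal Y$ and have a law invariant under relabeling. Suppose that each moment of $\phi_{ij}=\phi(Y_{ij})$ and $\chi_{ij}=\chi(Y_{ij})$ is bounded in $n$. With diagonal entries equal to zero, put
$$y_i=\frac1n\sum_k\chi_{ik},\qquad \bar y=\frac1n\sum_iy_i,$$
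$$\eta_{ij}=a(y_i+y_j)+a'\bar y,\qquad \theta_{ij}=\frac bn\sum_k\phi_{ik}\phi_{kj}.$$
The field is *regular* with parameters $(a,a',b)$ if $a<1$, $2a+a'<1$, and the following hold.

**(R1)** Condition on all entries not incident to $i$. Outside a rare event, the row $(Y_{ik})_{k\ne i}$ has a density with respect to $\pi^{n-1}$ whose $L^{1+\delta}$ norm is at most $C$, for a fixed $\delta>0$.

**(R2)** For $f\in\{\alpha,\phi,\chi,\alpha\phi,\alpha\chi\}$,
$$\mathbb E[f(Y_e)\mid Y_{-e}]=\pi(f)+\pi(f\phi)\theta_e+\pi(f\chi)\eta_e+\mathcal O(1/n).$$

The field *generates* the graph $A_e=\alpha(Y_e)$. Its invariants are $p$ and
$$w=\pi(\alpha\chi)^2\frac a{1-a},\qquad\tau=\pi(\alpha\phi)^3\,b.$$

We write $\mathcal L_{a,a'}$ for the linear map $\chi\mapsto\eta$ on $\mathbb R^N$. It is symmetric. Its eigenvalues are $(2a+a')\frac{n-1}n$ on constant arrays, $a\frac{n-2}n$ on arrays $(u_i+u_j)$ with $\sum u_i=0$, and $0$ on the orthogonal complement.

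**Theorem 3.1.** *Graphs generated by regular edge fields with the same invariants are contiguous.*

The two fields may take values in different spaces, and most of each field may be hidden. This is what allows a Gibbs measure to be compared with a latent position model.

**Theorem 3.2.** *A stable ERGM is generated by a regular edge field with invariants (1). The model $\operatorname{AME}_n(p,w,\tau)$ is generated by a regular edge field with invariants $(p,w,\tau)$.*

## 4 Theoretical Results

Throughout this section, $\mu_n$ is a stable ERGM with invariants $(p,w,\tau)$. The first theorem decides whether latent positions exist.

**Theorem 4.1.**

*(a) If $w\ge0$, then $\mu_n$ and $\operatorname{AME}_n(p,w,\tau)$ are contiguous.*

*(b) If $w<0$, then $\mu_n$ is singular to every sequence of mixtures of LPGs.*

Part (a) covers every stable model with nonnegative interactions. For these models, no test based on a bounded number of graphs can consistently tell direct interaction from latent similarity.

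Theorem 4.1 also bears on the failure of projectivity in ERGMs [15]. Mixtures of LPGs are exactly the restrictions of infinite exchangeable graphs [21]. Thus $\mu_n$ is contiguous with a sample from an infinite exchangeable population, which may depend on $n$, if and only if $w\ge0$.

The next theorem shows that the order $n^2$ is forced for block models and dot product graphs.

**Theorem 4.2.** *Let $w\ge0$ and $\tau\ne0$. If $D_n=o(n^2)$, then $\mu_n$ is singular to every sequence of mixtures of LPGs of rank at most $D_n$. If $D_n\ge cn^2$, then $\mu_n$ overlaps a sequence of mixtures of $D_n$-block models. This sequence is contiguous with $\mu_n$ if $D_n/n^2\to\infty$.*

The last theorem gives the dimension needed by an MREG. The components and the law of the loadings are unrestricted, and the MREG need not be exchangeable.

**Theorem 4.3.** *Let $w\ge0$.*

*(a) Suppose $\tau\ne0$. If $(N-d_n)/n\to\infty$, then $\mu_n$ is singular to every sequence of $d_n$-dimensional MREGs. For every fixed $C$, it overlaps a sequence with $d_n\le N-Cn$.*

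*(b) Suppose $\tau=0<w$. If $n-d_n\to\infty$, then $\mu_n$ is singular to every sequence of $d_n$-dimensional MREGs. It is contiguous with a sequence with $d_n=n+1$.*

*(c) If $\tau=w=0$, then $\mu_n$ is contiguous with the Erdős–Rényi graph, for which $d=1$.*

## 5 Examples

Consider the edge–triangle model with triangle coefficient $\beta$ and edge coefficient $-3\beta/4$, where $0<|\beta|<2/3$. It is stable at $p=1/2$, and
$$w=\frac{3\beta}{4(8-3\beta)},\qquad\tau=\frac{3\beta}{64}.$$
For $\beta>0$ it is contiguous with (2) in dimension $D=\lceil64n^2/(9\pi^3\beta^2)\rceil$, about $0.92\,n^2$ at $\beta=1/2$. However small $\beta>0$ is, one graph suffices to distinguish it from any given MREG with $0.99N$ components. For $\beta<0$ it has no latent position representation.

In contrast, suppose that the $H_l$ are stars, four-cycles or other connected triangle-free graphs, with positive interactions. If the model is stable, then $\tau=0<w$. One scalar per vertex suffices, and the MREG dimension is $n+O(1)$.

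## 6 Conclusion

We characterized the stable ERGMs that are contiguous with latent position graphs and found the sharp dimensions of their block model and MREG representations. A low-dimensional embedding may still give useful features for such graphs, but a low-dimensional model cannot reproduce their law once triangles interact.

Our representation is up to contiguity, and we do not claim that the total variation distance tends to zero. Critical, symmetry-broken and sparse models are not covered, nor is the MREG dimension when $w<0$.

## Appendix A

### Proof of Theorem 3.1

The proof relies on two lemmas. The first bounds rooted subgraph densities. The second shows that the prediction of an unseen edge is essentially determined by the invariants. We then reveal the edges in random order.

Fix a regular field and $s\in[0,1]$. Let $M_e$ be i.i.d. Bernoulli$(s)$ variables, independent of $Y$. Let $\mathcal F_i$ be generated by the pairs $(Y_e,M_e)$ with $i\notin e$. No constant below depends on $s$.

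A *label* is a function of $(Y_e,M_e)$ bounded by a polynomial in $|\phi_e|$ and $|\chi_e|$. It is *centered* if its mean under $\pi\otimes\text{Bernoulli}(s)$ is zero. A *pattern* is a finite simple graph with labeled edges and some vertices marked as roots. Its *density* is the array, indexed by the positions of the roots, obtained by averaging the product of the labels over the positions of the other vertices. Loops contribute zero. A pattern has *order at least $r$* if $r$ distinct centered edges can be assigned distinct non-root endpoints.

**Lemma A.1.** *For $r\in\{0,1,2\}$, the density of a pattern of order at least $r$ is $\mathcal O(n^{-r/2})$.*

*Proof.* Let $(S_i)$ be a nonnegative equivariant family, bounded in every $L^q$. Suppose that $S_2$ is within $o(1)$, in every $L^q$, of an $\mathcal F_1$-measurable variable. Then so is $S=\operatorname{avg}_iS_i$, and symmetry gives, for integers $q\ge0$,
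$$\mathbb ES^{q+1}=\mathbb E[S_1S^q]=\mathbb E\big[\mathbb E(S_1\mid\mathcal F_1)S^q\big]+o(1). \tag{3}$$
If $\mathbb E(S_1\mid\mathcal F_1)\preceq1$, it follows that $\limsup\mathbb ES^q\le C^q$ for all $q$. Hence $S\preceq1$.

For a label $f$, apply this to $S_i=\operatorname{avg}_j|f_{ij}|^k$. The conditional mean is bounded by (R1) and Hölder's inequality. Thus $f=\mathcal O(1)$, and the case $r=0$ follows by taking products and averages.

We continue by induction. Placements in which two vertices coincide contribute $\mathcal O(1/n)$ and can be discarded. Since averaging preserves the bound, we may make every vertex a root except the $r$ assigned endpoints. Edges between roots give factors $\mathcal O(1)$ and can be dropped.

One of the assigned edges now joins a root $x$ to its assigned endpoint $u$. If $r=2$, call the other assigned endpoint $v$, and split the label on $xv$, if there is one, into its mean and its centered part. The density becomes a sum of at most two forms
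$$Z=\frac1n\sum_uf_{xu}\,c(u)\qquad\text{or}\qquad Z=\frac1{n^2}\sum_{u\ne v}f_{xu}f'_{xv}\,c(u,v),$$
of degree $l=1$ or $l=2$. Here $f,f'$ are centered and $c$ is $\mathcal F_x$-measurable. Up to $O(1/n)$ in every $L^q$, $c$ is a pattern density of order at least $r-l$ that does not have $x$ as an index.

If row $x$ were i.i.d., the moment inequality for multilinear forms in independent centered variables would bound every conditional $L^q$ norm of $Z$ by $C_qn^{-l/2}(\operatorname{avg}c^2)^{1/2}$. By (R1) and Hölder's inequality, the same bound holds for the true row, outside a rare event.

Let $S_x$ be the average of $|n^{r/2}Z|^k$ over the other roots. By induction, $\mathbb E(S_x\mid\mathcal F_x)\preceq1$, and $S_x$ is bounded in every $L^q$. Deleting a vertex that is not a root changes $Z$ by $1/n$ times densities of order at least $r-1$. This change is $O(n^{-(r+1)/2})$ in every $L^q$. So (3) applies, and $\operatorname{avg}_xS_x\preceq1$. ∎

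In particular, $y$, $\eta$ and $\theta$ are $\mathcal O(n^{-1/2})$. We also need
$$\mathbb E\bar y^2\le C/n^2,\qquad\mathbb E(\operatorname{avg}\bar A)^2\le C/n^2. \tag{4}$$
To see this, let $f$ be $\chi$ or $\alpha-p$, and put $\bar f=n^{-2}\sum_{i\ne j}f_{ij}$. Conditioning each $f_e$ on the other entries and using (R2) gives
$$\mathbb E\bar f^2=\mathbb E\Big[\bar f\big(\pi(f\chi)(2a+a')\bar y+\mathcal O(1/n)\big)\Big]+O(n^{-2}),$$
since the average of $\theta$ has order $2$. Taking $f=\chi$ and using $2a+a'<1$ gives the first bound. Taking $f=\alpha-p$ then gives the second.

Let $O_e=(M_e,M_eA_e)$, $B_e=M_e\bar A_e$ and $\bar B=n^{-2}\sum_{i\ne j}B_{ij}$. Define
$$q_e=\mathbb E\big[\mathbb P(A_e=1\mid Y_{-e})\,\big|\,O\big].$$
When $M_e=0$, this equals $\mathbb P(A_e=1\mid O)$. By (R2), $q_e-p=\mathcal O(n^{-1/2})$.

**Lemma A.2.** *There are a bounded function $g$, depending on the field, and an array $\rho=\mathcal O(1/n)$ such that*
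$$q_{ij}=p+\frac{\tau}{\sigma^4}\frac{(B^2)_{ij}}n+\frac w{\sigma^2+sw}\,\frac{(B\mathbf 1)_i+(B\mathbf 1)_j}n+g(s)\bar B+\rho_{ij}.$$

*Proof.* For $f\in\{\phi,\chi\}$, let $\hat f_e=\mathbb E_\pi[f\mid O_e]=\pi(\alpha f)B_e/\sigma^2$. If $M_e=1$, then $\mathbb E[f_e\mid Y_{-e},O]$ is a ratio of two expectations covered by (R2). Outside a rare event, all the denominators are bounded below. Expanding the ratio, or using (R2) directly when $M_e=0$, gives
$$\mathbb E[f_e\mid Y_{-e},O]=\hat f_e+R^f_e,$$
$$R_e^f=\operatorname{Cov}_\pi(f,\phi\mid O_e)\,\theta_e+\operatorname{Cov}_\pi(f,\chi\mid O_e)\,\eta_e+\mathcal O(1/n). \tag{5}$$
The two covariances are bounded labels.

For distinct $i,j,k$, applying (5) twice yields
$$\mathbb E[\phi_{ik}\phi_{kj}\mid O]=\hat\phi_{ik}\hat\phi_{kj}+\mathbb E[R^\phi_{ik}\phi_{kj}+\hat\phi_{ik}R^\phi_{kj}\mid O].$$
Average over $k$ and expand $\theta$ and $\eta$ inside $R^\phi$. Every resulting pattern has order at least $2$: assign $k$ to the edge labeled $\phi_{kj}$ or $\hat\phi_{ik}$, and assign a summation vertex of $\theta$ or $\eta$ to one of its edges. Therefore
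$$\mathbb E[\theta_{ij}\mid O]=\frac bn(\hat\phi^2)_{ij}+\mathcal O(1/n). \tag{6}$$

Next, average $R^\chi_{ik}$ over $k$. The $\theta$ term has order at least $2$. The label $\operatorname{Var}_\pi(\chi\mid O_e)$ has mean
$$v=1-s\,\pi(\alpha\chi)^2/\sigma^2\in[0,1],$$
and its centered part again produces patterns of order at least $2$. With $\hat y_i=n^{-1}\sum_k\hat\chi_{ik}$, we obtain
$$(1-va)\,\mathbb E[y_i\mid O]=\hat y_i+v(a+a')\,\mathbb E[\bar y\mid O]+\mathcal O(1/n).$$
Both $1-va$ and $1-v(2a+a')$ are bounded below by a positive constant. Averaging over $i$ shows that $\mathbb E[\bar y\mid O]$ is a bounded multiple of $\bar B$, up to $\mathcal O(1/n)$. Hence, for a bounded function $g_0$,
$$\mathbb E[\eta_{ij}\mid O]=\frac a{1-va}(\hat y_i+\hat y_j)+g_0(s)\bar B+\mathcal O(1/n). \tag{7}$$
Insert (6) and (7) into (R2) with $f=\alpha$, and use
$$\frac{\pi(\alpha\chi)^2a}{\sigma^2(1-va)}=\frac w{\sigma^2+sw}.\qquad∎$$

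We finish with a stopping argument of the kind used for Hellinger processes [16]. Let $\mu$ and $\nu$ be the two graph laws. Give the edges i.i.d. uniform arrival times in $[0,1]$, independent of the graph, and reveal them in that order.

Let $q_k,\rho_k,\bar B_k$ be the quantities of Lemma A.2 for $\mu$, evaluated at the $k$th edge just before it arrives. Define $q'_k,\rho'_k$ in the same way for $\nu$. All of these are functions of the arrival times and the first $k-1$ revealed values. Since the invariants agree,
$$(q_k-q'_k)^2\le C(\rho_k^2+\rho_k'^2+\bar B_k^2). \tag{8}$$

Let $N_s$ be the number of unrevealed edges at time $s$. Each arrives at rate $1/(1-s)$. By Cauchy–Schwarz, the compensator of $\sum_k\rho_k^2$ is at most
$$\int_0^1\frac{\sqrt{N_s/N}}{1-s}\,\big(\operatorname{avg}|n\rho(s)|^4\big)^{1/2}\,ds.$$
Since $N_s$ is binomial with mean $(1-s)N$, Lemma A.2 and dominated convergence bound this by a constant plus a term tending to zero in $L^1(\mu)$. The same computation gives
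$$\mathbb E_\mu\sum_k\rho_k^4=O(n^{-2}),\qquad \mathbb E_\mu\sum_k(q_k-p)^6=O(n^{-1}).$$
The first quantity is the variance of the difference between $\sum_k\rho_k^2$ and its compensator. Thus, with $\mu$-probability tending to $1$,
$$\sum_k\rho_k^2\le C_0\quad\text{and}\quad q_k\in\Big[\frac p2,\frac{1+p}2\Big]\ \text{ for all }k. \tag{9}$$
The primed version of (9) holds with $\nu$-probability tending to $1$. By (4), $\mathbb E\sum_k\bar B_k^2\le C$ under both laws.

Fix $K$. Stop just before the first step at which the partial sums or predictions would violate (9), its primed version, or $\sum\bar B_k^2\le K$. Let $L_k$ be the likelihood ratio of $\mu$ to $\nu$ after $k$ steps. Up to the stopping time,
$$L_k^2\prod_{j\le k}\Big(1+\frac{(q_j-q_j')^2}{q_j'(1-q_j')}\Big)^{-1}$$
is a $\nu$-martingale. By (8), the stopped likelihood ratio has second moment at most $e^{C(1+K)}$. The same holds with the laws exchanged, so the stopped laws are contiguous.

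The reason for stopping is determined by the stopped history. Stopping because of (9) has vanishing probability under $\mu$, and hence also under $\nu$. The same is true of its primed version. So under either law, the procedure stops early with probability at most $C/K+o(1)$.

If $\mu(E_n)\to0$, it follows that $\limsup\nu(E_n)\le C/K$. Letting $K\to\infty$ and exchanging the laws completes the proof. ∎

### Proof of Theorem 3.2

**The ERGM.** Take $Y=A$, $\pi=\text{Bernoulli}(p)$ and $\phi=\chi=(A-p)/\sigma$. Writing $\parallel$ for two disjoint edges, put
$$a=\sigma^2c_\wedge,\qquad a'=2\sigma^2c_\parallel,\qquad b=3\sigma^3c_\triangle.$$
These parameters give the invariants (1).

*Step 1: consequences of stability.* Let $I(u)$ be the Kullback–Leibler divergence of Bernoulli$(p+u)$ from Bernoulli$(p)$. Stationarity at $p$ gives $c_{K_2}=\operatorname{logit}p$, so
$$\Psi(p+V)-\Psi(p)=\sum_{e(F)\ge2}c_F\,t(F,V)-\int I(V).$$
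Small perturbations $V(x,y)=f(x)+f(y)$ with $\int f=0$ give $a<1$. Small constant perturbations give $2a+a'<1$.

Now let $V=u$ on pairs meeting a set of measure $\varepsilon$, and $V=0$ elsewhere. Only stars contribute to the sum at order $\varepsilon$. Since $I(u)\le u^2/\sigma^2$, stability gives, for some $\delta>0$,
$$\psi(u):=\frac12\sum_{r\ge2}c_{K_{1,r}}u^r\le(1-3\delta)I(u). \tag{10}$$

*Step 2: the law of a row.* Fix $i$, let $x_k=\bar A_{ik}$, and let $\bar A'$ be $\bar A$ with vertex $i$ deleted. Expand the exponent of $\mu_n$ in $\bar A$. The log-density of $x$ given $\bar A'$, relative to $\pi^{n-1}$, equals a normalizing constant plus
$$n\psi(\operatorname{avg}x)+\sum_RR(x)+O(1). \tag{11}$$
There is one term $R$ for each $F$ and each vertex $v$ of $F$ that misses some edge. It is $c_Fn/2$ times the injective density of $F$ in $\bar A$ with $v$ placed at $i$. Thus $R$ is a multilinear form of degree $r=\deg v$, with coefficients $O(n^{1-r})$. Averaging first over the endpoints of an edge missing $v$ gives
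$$\sup_{x\in[-1,1]^{n-1}}|R(x)|\le C(\|\bar A'\|+1). \tag{12}$$
Chernoff's bound gives $\mathbb P_\pi\{(n-1)I(\operatorname{avg}x)>u\}\le2e^{-u}$. Together with (10), this yields
$$\mathbb E_\pi e^{(1+2\delta)n\psi(\operatorname{avg}x)}\le C. \tag{13}$$
The expression (11) has mean $O(1)$ under $\pi^{n-1}$. By Jensen's inequality, the integral of its exponential is bounded below.

*Step 3: a crude bound.* Put $\epsilon_e=\mathbb P(A_e=1\mid A_{-e})-p$. Then
$$\operatorname{logit}(p+\epsilon_{ij})=\Delta[\bar A]_{ij}+O(1/n). \tag{14}$$
Here $\Delta[V]_{ij}$ is the sum, over $F$ and ordered edges $(u,v)$ of $F$, of $c_F/2$ times the density of $F-uv$ in $V$, with $u,v$ rooted at $i,j$.

By [5, Theorem 3.2], for each $\varepsilon>0$ the graph is within cut distance $\varepsilon$ of the set of maximizers of $\Psi$, with probability at least $1-Ce^{-cn^2}$. This set is $\{p\}$. Riesz–Thorin interpolation gives
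$$\|V\|^2\le C\|V\|_{\infty\to1}\max_{ij}|V_{ij}|. \tag{15}$$
So for each $\varepsilon>0$, the event $\|\bar A\|>\varepsilon n$ is rare.

When $\|\bar A'\|\le\varepsilon n$, (11)–(13) bound the $L^{1+\delta}$ norm of the row density by $Ce^{C\varepsilon n}$. Given $\varepsilon'>0$, take $\varepsilon$ much smaller than $\varepsilon'^2$. The inequalities of Hoeffding and Hölder show that, outside a rare event, all $|(\bar A\mathbf 1)_i|$ and all off-diagonal $|(\bar A^2)_{ij}|$ are at most $\varepsilon'n$.

A nonempty pattern in (14) either has an edge between non-roots, and is at most $\|\bar A\|/n$ in absolute value, or is a product of these normalized degrees and codegrees. Hence $\max_e|\epsilon_e|$ is below any prescribed constant, outside a rare event.

*Step 4: the operator norm.* We use an approximate mean-field equation, as in [18]. Put $\zeta=\bar A-\epsilon$.

Chatterjee's inequality [17, Theorem 1.5] states the following. Let $(A,\tilde A)$ be an exchangeable pair, let $Q$ be antisymmetric, and put $f(A)=\mathbb E[Q(A,\tilde A)\mid A]$. If $\frac12\mathbb E[|(f(A)-f(\tilde A))Q|\mid A]\le v$, then $\mathbb P(|f|\ge u)\le2e^{-u^2/2v}$.

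Obtain $\tilde A$ by resampling a uniformly chosen edge, and take $Q=N\langle h,A-\tilde A\rangle$ for $h\in\mathbb R^N$. Then $f=\langle h,\zeta\rangle$. Flipping $e$ changes $\epsilon_{e'}$ by $O(1/n)$ if $e,e'$ meet, and by $O(1/n^2)$ otherwise. So we can take $v=C|h|^2$. A net of the unit sphere gives $\|\zeta\|\le C\sqrt n$ outside a rare event.

Replace $\bar A$ by $\epsilon$ in each pattern of $\Delta$, one edge at a time. For an edge between non-roots, each entry changes by at most $\|\zeta\|/n$. For an edge at a root, the change is, up to transposition, an average of matrices $n^{-1}D_1\zeta V'$, where $D_1$ is diagonal and $D_1,V'$ have entries in $[-1,1]$. Therefore
$$|\Delta[\bar A]-\Delta[\epsilon]|\le C\|\zeta\|.$$
A pattern with at least two edges labeled $\epsilon$ has Euclidean norm at most $C\max_e|\epsilon_e|\,|\epsilon|$. Taylor expansion in (14) now gives
$$|\epsilon-\mathcal L_{a,a'}\epsilon|\le C\sqrt n+C\max_e|\epsilon_e|\,|\epsilon|.$$
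The eigenvalues of $\mathcal L_{a,a'}$ are at most $1-c$, and the last term can be absorbed by Step 3. Thus $|\epsilon|\le C\sqrt n$, and so $\|\bar A\|\le C\sqrt n$, outside a rare event.

*Step 5: regularity.* Suppose $\|\bar A'\|\le C\sqrt n$. We claim that $\mathbb E_\pi e^{\lambda R}\le C_\lambda$ for each fixed $\lambda$ and each term $R$ in (11).

- If $r=1$, the coefficient of $x_k$ is at most $C(\|\bar A'\|+|(\bar A'\mathbf 1)_k|+1)/n$ in absolute value. The coefficient vector has bounded norm, and Hoeffding's lemma applies.
- If $r=2$, the symmetric coefficient matrix has bounded Frobenius norm. By (12), polarization and (15), its operator norm is $O(n^{-1/4})$. The Hanson–Wright inequality applies.
- If $r\ge3$, then $R$ has $L^2$ norm $O(n^{1-r/2})$. Hypercontractivity gives $\mathbb P_\pi(|R|>u)\le C\exp\{-cu(n/u)^{1-2/r}\}$, while $|R|\le C\sqrt n$ by (12).

The claim, (13) and Hölder's inequality give (R1).

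Lemma A.1 did not use (R2), so it now applies. Every pattern in (14) has order at least $2$, except those coming from $F=K_2,\wedge,\parallel,\triangle$. Hence
$$\Delta[\bar A]=\operatorname{logit}p+(\theta+\eta)/\sigma+\mathcal O(1/n).$$
It follows that $\epsilon=\sigma(\theta+\eta)+\mathcal O(1/n)$. Every function on $\{0,1\}$ is affine, so this is (R2).

**The AME graph.** Put
$$X_{ij}=\sqrt D\,x_i^Tx_j,\qquad G_{ij}=\xi_{ij}+\gamma(z_i+z_j)/\sqrt n,$$
where the $\xi_{ij}$ are independent standard normal variables. Take $Y=(X,G)$, $\pi=\mathcal N(0,\mathrm{Id}_2)$, $\phi=X$ and $\chi=G$. Let $\alpha$ be the indicator of
$$\sqrt{1+\varsigma^2}\,\Phi^{-1}(p)+\varsigma X+G>0.$$
This field generates (2), and $\pi(\alpha)=p$, $\pi(\alpha\chi)=\ell$, $\pi(\alpha\phi)=\varsigma\ell$. We show that it is regular with
$$a=\frac{\gamma^2}{1+\gamma^2},\qquad2a+a'=\frac{2\gamma^2}{1+2\gamma^2},\qquad b=\lim\frac n{\sqrt D}.$$
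These parameters give the required invariants.

We use three standard facts.

1. Outside an event of probability $2e^{-n}$, we have $\|X\|\le C\sqrt n$ [20, Theorem 5.58].
2. For $k\le D/2$, the first $k$ coordinates of a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$ have density at most $1+O(k/D)$ times the standard normal density [19].
3. If $|m|\le C$, $\|\Sigma\|_F\le C$ and the eigenvalues of $\Sigma$ are at least $-1/2$, then $\mathcal N(m,\mathrm{Id}+\Sigma)$ has a density relative to $\mathcal N(0,\mathrm{Id})$ with bounded $L^{1+\delta}$ norm, for small $\delta$. This is a direct Gaussian integral.

Let $\Gamma=\mathrm{Id}+X/\sqrt D$ be the Gram matrix of the $x_i$, and let $\Gamma'$ omit vertex $i$. By fact 2, the conditional density of row $i$ of $X$ is at most twice that of $\mathcal N(0,\Gamma')$. By fact 1, $\|\Gamma'-\mathrm{Id}\|=O(n^{-1/2})$ outside a rare event, so fact 3 applies.

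Given the entries of $G$ not incident to $i$, the vector $(z_k)_{k\ne i}$ is normal with covariance at most $\mathrm{Id}$. Its mean has norm at most $2\sqrt n$ outside a rare event. So fact 3 also applies to row $i$ of $G$. Since $X$ and $G$ are independent, (R1) follows, and Lemma A.1 is available.

The covariance of $G$ is $\mathrm{Id}+\gamma^2\mathcal L_{1,0}$. Comparing eigenvalues, its inverse is $\mathrm{Id}-\mathcal L_{a_n,a_n'}$ with $(a_n,a_n')=(a,a')+O(1/n)$. Hence, given the other entries, $G_e$ is normal with variance $1+O(1/n)$ and mean $m'_e=\eta_e+\mathcal O(1/n)$.

For $X_{ij}$, let $X''$ and $\Gamma''$ omit both $i$ and $j$, and let $X_i,X_j$ be the two rows restricted to the other vertices. Project $x_i$ and $x_j$ onto the span of the other positions and onto its orthogonal complement. This gives
$$X_{ij}=m_{ij}+v_{ij}\,\omega,\qquad m_{ij}=D^{-1/2}X_i^T(\Gamma'')^{-1}X_j.$$
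Here $\omega$ is independent of the other entries and is a variance-one coordinate of a uniform point on a sphere in $\mathbb R^{D-n+2}$. The factor $v_{ij}$ is determined by the other entries. When $\|X\|\le C\sqrt n$, we have $v_{ij}=1+O(1/n)$ and
$$m_{ij}=D^{-1/2}(X^2)_{ij}-D^{-1}X_i^TX''X_j+O(1/n).$$
The middle term is a bounded multiple of a pattern density of order $2$. Thus $m_e=\theta_e+\mathcal O(1/n)$.

By fact 2, $\omega$ can be coupled to equal a standard normal variable except with probability $O(n^{-2})$. The functions in (R2) have linear growth. Cauchy–Schwarz and Taylor expansion of the normal density therefore give
$$\mathbb E[f(Y_e)\mid Y_{-e}]=\pi(f)+\pi(f\phi)m_e+\pi(f\chi)m_e'+O(m_e^2+m_e'^2+1/n),$$
outside a rare event. This is (R2). ∎

### Proof of Theorem 4.1

Part (a) follows from Theorems 3.1 and 3.2.

For part (b), let $T_F$ be the average of $\prod_{e\in F}\bar A_e$ over injective placements of $F$, and write $\square$ for the four-cycle. For an LPG with kernel $W$, put
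$$U=W-p,\qquad\kappa=(\operatorname{tr}U^4)^{1/4}\le1,$$
where powers of $U$ are operator powers. Then $\mathbb ET_F=t(F,U)$ and $\|U\|\le\kappa$.

**Lemma A.3.** *Under any LPG,*
$$\operatorname{Var}T_\square\le C\Big(\frac{\kappa^6}n+\frac{\kappa^4}{n^2}+\frac1{n^4}\Big),\qquad\operatorname{Var}T_\triangle\le C\Big(\frac{\kappa^4}n+\frac1{n^3}\Big).$$
*Moreover, with $u=U\mathbf 1$ and $m=\int u^2$,*
$$\mathbb E\big(T_\wedge-\operatorname{avg}_iu(x_i)^2\big)^2\le C\Big(\frac{\kappa^2m}n+\frac{m+\kappa^4}{n^2}+\frac1{n^3}\Big).$$

*Proof.* Two placements are independent given the positions of their common vertices and the edges among those vertices. So the variance of the average of a statistic $Z$ is at most
$$C\sum_{\emptyset\ne S\subseteq V(F)}n^{-|S|}\operatorname{Var}\mathbb E[Z\mid\text{positions and edges in }S].$$
The full vertex set contributes the last term in each bound.

For the four-cycle and $|S|=1$, the conditional mean is $U^4(x,x)$. It lies in $[0,\kappa^2]$ and has integral $\kappa^4$, so its second moment is at most $\kappa^6$. For all other proper subsets of the four-cycle, and all proper subsets of the triangle, an unconditioned vertex can be integrated out first. This produces a factor $U^2(x,y)$, whose second moment is $\kappa^4$.

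For the last bound take $Z=\bar A_{12}\bar A_{13}-u(x_1)^2$, which has mean zero. The sets $\{1\}$, $\{2\}$, $\{1,2\}$ and $\{2,3\}$ give variances at most $0$, $\kappa^2m$, $4m$ and $\kappa^4$, respectively. ∎

We next show that $nT_\wedge\to w$ in probability under $\mu_n$. Put $S_i=ny_i^2$. Conditioning each $\chi_{ik}$ on the other edges gives
$$\mathbb E[S_i\mid\mathcal F_i]=\mathbb E\Big[\frac1n\sum_k\chi_{ik}^2+\sum_k\frac{\epsilon_{ik}}\sigma\Big(y_i-\frac{\chi_{ik}}n\Big)\,\Big|\,\mathcal F_i\Big].$$
By (R2), Lemma A.1 and (4), the right side is $1+a\,\mathbb E[S_i\mid\mathcal F_i]+o(1)$ in $L^1$. Hence $\mathbb E[S_i\mid\mathcal F_i]\to1/(1-a)$. Equation (3) with $q=0,1$ gives $\operatorname{avg}S_i\to1/(1-a)$ in probability. Therefore
$$nT_\wedge=\sigma^2(\operatorname{avg}S_i-1)+o_P(1)\to w.$$
Also $T_\square=\mathcal O(1/n)$. So for $w<0$, the event
$$E_n=\{T_\wedge\le w/(2n),\ |T_\square|\le n^{-1/2}\}$$
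has $\mu_n$-probability tending to $1$.

Consider any sequence of LPGs, and pass to subsequences as needed. If $\kappa$ is bounded below, then $T_\square/\kappa^4\to1$ in probability. If $\kappa\to0$, then Lemma A.3 gives
$$T_\wedge=\operatorname{avg}_iu(x_i)^2+o_P(m+1/n).$$
The average is nonnegative, with mean $m$ and variance at most $m/n$. So $T_\wedge\ge-o_P(1/n)$ if $mn$ is bounded, and $T_\wedge/m\to1$ if $mn\to\infty$.

In all cases $\mathbb P(E_n)\to0$. The convergence is therefore uniform over LPGs, and it extends to their mixtures. ∎

### Proof of Theorem 4.2

By Theorem 4.1, we may replace $\mu_n$ by $\nu_n=\operatorname{AME}_n(p,w,\tau)$. We first show that its kernel satisfies
$$\kappa=O(n^{-1/2}),\qquad\operatorname{tr}U^3=(\tau+o(1))/n. \tag{16}$$

Let $U_0$ be the kernel (2) with $\gamma=0$, minus its mean. Then $U-U_0$ has Hilbert–Schmidt norm $O(n^{-1/2})$. The kernel $U_0$ is diagonalized by spherical harmonics and has Hilbert–Schmidt norm at most $1$. Its eigenvalue in degree one is $(\varsigma\ell+o(1))/\sqrt D$, with multiplicity $D$. Higher degrees have multiplicity at least $D^2/4$, and hence eigenvalues at most $2/D$ in absolute value. Thus
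$$\operatorname{tr}U_0^4\le1/D,\qquad \operatorname{tr}U_0^3=(\varsigma\ell^3+o(1))/\sqrt D.$$
This gives the bound on $\kappa$. Hölder's inequality for Schatten norms gives $\operatorname{tr}U^3-\operatorname{tr}U_0^3=O(n^{-3/2})$, which proves (16).

Suppose $D_n=o(n^2)$, and choose $K\to\infty$ with $K^6(D_n+1)=o(n^2)$. By (16) and Lemma A.3, the event
$$\{|T_\square|\le K^2/n^2,\ |T_\triangle|\ge|\tau|/(2n)\}$$
has $\nu_n$-probability tending to $1$.

Consider an LPG of rank at most $D_n$. If $\kappa^2\ge2K/n$, then $T_\square/\kappa^4\to1$ in probability and the first condition fails. Otherwise, since $U$ has rank at most $D_n+1$,
$$|\mathbb ET_\triangle|\le(D_n+1)^{1/4}\kappa^3=o(1/n),\qquad\operatorname{Var}T_\triangle=o(n^{-2}),$$
and the second condition fails. These estimates are uniform, which proves singularity.

For the converse, draw $D_n$ independent AME positions and use their edge probabilities (2) as a block matrix. Assign the $n$ vertices to blocks independently and uniformly. Given that no two vertices share a block, the graph has law $\nu_n$. This event has probability at least $e^{-n^2/D_n}$ when $D_n\ge2n$. Both remaining claims follow. ∎

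### Proof of Theorem 4.3

Part (c) is a special case of Theorem 4.1. For the lower bounds we again replace $\mu_n$ by $\nu_n$. We construct polynomials whose value is constrained on the span of the MREG components but is large under $\nu_n$. Two lemmas control their fluctuations.

For a multilinear polynomial $f$ of degree at most $3$, put $\mathcal S_f=\sum_{r=1}^3|\nabla^rf|$.

**Lemma A.4.** *Let $A$ have independent Bernoulli entries with mean $P$, and let $K\ge1$. With probability at least $1-3/K^2$,*
$$|f(A)-f(P)|\le CK^3\mathcal S_f(A).$$

*Proof.* Expand around $P$ and use orthogonality of the monomials in $A-P$. For each $r=0,1,2$, Chebyshev's inequality gives
$$|\nabla^rf(A)-\nabla^rf(P)|\le K\sum_{r'>r}|\nabla^{r'}f(P)|$$
with probability at least $1-K^{-2}$. Since $\nabla^3f$ is constant, the cases $r=2$ and $r=1$ give $\mathcal S_f(P)\le CK^2\mathcal S_f(A)$. The case $r=0$ finishes the proof. ∎

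**Lemma A.5.** *Under $\nu_n$, every multilinear $f$ satisfies*
$$\operatorname{Var}f(A)\le C\,\mathbb E|\nabla f(A)|^2+Cne^{-n}\max_A|\nabla f(A)|^2.$$

*Proof.* Given the positions, the mean is $f(P)$, and the Efron–Stein inequality bounds the variance by $\mathbb E[|\nabla f(A)|^2\mid P]$. The variables $(\sqrt Dx_i,z_i)_i$ satisfy a Poincaré inequality with an absolute constant. The map from them to $P$ has a derivative of squared norm at most $C\|\Gamma\|$. We have $\|\Gamma\|\le n$ always, and $\|\Gamma\|\le2$ outside an event of probability $2e^{-n}$. Finally, $|\nabla f(P)|^2\le\mathbb E[|\nabla f(A)|^2\mid P]$. ∎

The last term in Lemma A.5 is negligible for all polynomials used below. Let $L\subseteq\mathbb R^N$ be a space of dimension $d_n$ containing the off-diagonal parts of the matrices $h_kh_k^T$. Let $\mathcal D$ be the $n$-dimensional space of arrays $(u_i+u_j)$.

*Lower bound in (a).* Put $q=N-d_n$. For each vertex $k$, let $\Pi_k$ be the orthogonal projection onto the arrays that are orthogonal to $L+\mathcal D$ and vanish on all edges at $k$. Its rank lies between $q-2n$ and $q$. Define
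$$T(V)=\sum_k\sum_{i<j}V_{ki}V_{kj}\,(\Pi_kV)_{ij}.$$
This cubic is multilinear, because $\Pi_kV$ does not involve the edges at $k$. It satisfies $T(P-p)=0$ for every $P\in L$, and
$$|\nabla^3T|^2\le C\sum_k\|\Pi_k\|_F^2\le Cnq.$$

We compute means under $\nu_n$ by exchangeability. Contracting $\nabla^3T$ with a constant array gives zero, since the range of each $\Pi_k$ is orthogonal to $\mathcal D$. Hence $\mathbb E\nabla^2T(\bar A)=0$.

Second moments have the form
$$\mathbb E\bar A_e\bar A_{e'}=m_0+m_1|e\cap e'|+m_2\mathbf 1_{e=e'}. \tag{17}$$
So $\Pi_k$ annihilates both $ij\mapsto\mathbb E\bar A_{ki}\bar A_{kj}$ and $e\mapsto\mathbb E\bar A_{kj}\bar A_e$. Hence $\mathbb E\nabla T(\bar A)=0$.

For edges $e$ not containing $k$, the third moments have the form
$$\mathbb E\bar A_{ki}\bar A_{kj}\bar A_e=m_0'+m_1'|e\cap\{i,j\}|+m_3\mathbf 1_{e=ij},$$
where
$$m_3=\operatorname{tr}U^3-2\langle\mathbf 1,U^3\mathbf 1\rangle+\langle\mathbf 1,U^2\mathbf 1\rangle\langle\mathbf 1,U\mathbf 1\rangle=\frac{\tau+o(1)}n$$
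by (16). The projection $\Pi_k$ annihilates the first two terms. Since $q/n\to\infty$,
$$\mathbb ET(\bar A)=m_3\sum_k\operatorname{rank}\Pi_k=(\tau+o(1))q.$$

Apply Lemma A.5 successively to the entries of $\nabla^2T$, to those of $\nabla T$, and to $T$. This gives $\mathbb E\mathcal S_T(\bar A)^2\le Cnq$ and $\operatorname{Var}T(\bar A)\le Cnq$. With $K=(q/n)^{1/10}$, the event
$$\{|T(\bar A)|\ge|\tau|q/2,\ \mathcal S_T(\bar A)\le K\sqrt{nq}\}$$
therefore has $\nu_n$-probability tending to $1$.

On the other hand, $K^4\sqrt{nq}=o(q)$. By Lemma A.4, for large $n$ the event has probability at most $3/K^2$ under the MREG, conditionally on any value of $\lambda$. This proves singularity.

*Upper bound in (a).* Fix a set $S$ of $\lceil(C+2)n\rceil$ pairs. Draw $A$ from $\mu_n$, and put $P_e=p$ on $S$, $P_e=A_e$ off $S$, and $P_{ii}=0$. Then $P$ lies in the span of $\mathbf 1\mathbf 1^T$, the matrices $e_ie_i^T$, and the matrices $(e_i+e_j)(e_i+e_j)^T$ with $ij\notin S$, where the $e_i$ are the coordinate vectors. This is the construction of [1] with the components indexed by $S$ replaced by one constant component. It defines an MREG of dimension at most $N-Cn$.

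By the chain rule and convexity, the Kullback–Leibler divergence of $\mu_n$ from this MREG is at most
$$\sum_{e\in S}\mathbb E\epsilon_e^2/\sigma^2=O(1).$$
Bounded divergence implies overlap.

*Lower bound in (b).* Let $\Pi$ project onto the part of $\mathcal D$ orthogonal to $L$ and to the constant arrays. Its rank $q$ is at least $n-d_n-1$, so $q\to\infty$. Put
$$T(V)=\sum_{e\ne e'}\Pi_{ee'}V_eV_{e'}.$$
For $P\in L$, we have $T(P-p)=-\sum_e\Pi_{ee}(P_e-p)^2\le0$.

Under $\nu_n$, Taylor expansion of (2) gives $\mathbb E\bar A_e=O(1/n)$. In (17), it gives $m_0=O(n^{-2})$ and $m_1=(w+o(1))/n$. The matrix $(|e\cap e'|)$ acts as multiplication by $n-2$ on the range of $\Pi$. Hence
$$\mathbb ET(\bar A)=\big((n-4)m_1-m_0\big)q=(w+o(1))q.$$
Also $|\nabla^2T|^2\le4q$ and $|\mathbb E\nabla T(\bar A)|^2\le4q$. By Lemma A.5, with $K=q^{1/10}$, the event
$$\{T(\bar A)\ge wq/2,\ \mathcal S_T(\bar A)\le K\sqrt q\}$$
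has $\nu_n$-probability tending to $1$. By Lemma A.4, its probability under the MREG tends to $0$.

*Upper bound in (b).* Put
$$P'=p\,\mathbf 1\mathbf 1^T+\sqrt{w/n}\sum_iz_i\big[(\mathbf 1+e_i)(\mathbf 1+e_i)^T-\mathbf 1\mathbf 1^T\big],$$
replacing $z$ by $0$ if $\max_i|z_i|>\log n$. For large $n$ this defines an MREG with $n+1$ components. Off the diagonal, $P'_{ij}=p+\sqrt{w/n}\,(z_i+z_j)$.

With probability tending to $1$, both $P'$ and the matrix $P$ in (2) have entries bounded away from $0$ and $1$, and
$$|P-P'|^2\le\frac Cn\sum_iz_i^4\le C'.$$
For such $z$, the two product measures have bounded chi-square divergence in both directions. So this MREG is contiguous with $\nu_n$, and hence with $\mu_n$. ∎
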